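# A short proof of the Xing–Ranneby theorem on Bayesian consistency

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xing and Ranneby (2008) proved strong Hellinger consistency of posterior distributions under three assumptions: Kullback–Leibler support, a growth bound on the expected $L^\alpha$-norm ($\alpha>1$) of the likelihood ratio over a sieve, and exponentially small prior mass outside the sieve. We give a short, self-contained proof of their theorem with its full range of constants. The numerator of the posterior is handled by the scalar inequality $x\le\sqrt x+x^\alpha$ and first moments alone. We also determine the critical exponent in the growth bound.

**Keywords:** Hellinger consistency, posterior distribution, likelihood ratio, truncation.

**AMS classification:** 62G07, 62G20, 62F15.

## 1 Introduction

A basic question in Bayesian density estimation is whether the posterior concentrates, with probability one, on Hellinger neighborhoods of the true density. Schwartz (1965) showed that Kullback–Leibler support of the prior suffices for weak neighborhoods. A counterexample in Barron et al. (1999) shows that it does not suffice for Hellinger neighborhoods, and additional conditions were supplied by Barron et al. (1999), Ghosal et al. (1999) and Walker (2004). Xing and Ranneby (2008, Theorem 1) found a condition in terms of a power $\alpha>1$ of the likelihood ratio. Their proof, the only one known to us, applies Markov's inequality to a fractional power of the numerator, followed by Hölder's inequality over the prior, Hölder's inequality over the sample, and Jensen's inequality. It also uses two lemmas of Barron et al. (1999). Our purpose is to prove the same theorem without this chain of inequalities and without quoting any lemma on posteriors.

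Let $\mu$ be a $\sigma$-finite measure on a Polish space $\mathbb X$, and let $\Pi$ be a prior on a space $\mathbb F$ of probability densities with respect to $\mu$. As usual, $(x,f)\mapsto f(x)$ is taken to be jointly measurable, and the subsets of $\mathbb F$ under consideration are measurable. The observations $X_1,X_2,\dots$ are independent with density $f_0$. Expectations $E$ and almost sure statements refer to their law. Write

$$H(f,g)^2=\int(\sqrt f-\sqrt g)^2\,d\mu,\qquad K(f,g)=\int f\log\frac fg\,d\mu,$$

and put $A_\varepsilon=\{f:H(f_0,f)\ge\varepsilon\}$ and $N_\delta=\{f:K(f_0,f)<\delta\}$. We say that $f_0$ is in the Kullback–Leibler support of $\Pi$ when every $N_\delta$, $\delta>0$, has positive prior mass. The likelihood ratio and the posterior are

$$R_n(f)=\prod_{i=1}^n\frac{f(X_i)}{f_0(X_i)},\qquad \Pi_n(A)=\frac{\int_A R_n\,d\Pi}{\int_{\mathbb F}R_n\,d\Pi}.$$

By independence,

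$$E R_n(f)\le1,\qquad E\sqrt{R_n(f)}=\Big(1-\tfrac12H(f_0,f)^2\Big)^n\le e^{-nH(f_0,f)^2/2}.\tag{1}$$

Several ingredients of our argument are known. The use of $\int_{A_\varepsilon}\sqrt{R_n}\,d\Pi$ comes from Walker and Hjort (2001), and Walker et al. (2005) connected inconsistency with densities that track the data. The closest argument is that of Bariletto and Walker (2025, proof of Theorem 1). They cut $R_n$ at a level $e^{n\gamma}$ with small $\gamma$, bound the lower part by a square root, and assume that the upper part has vanishing posterior mass. Our observation is that if the level is placed just below $e^{n\varepsilon^2}$, then the condition of Xing and Ranneby is exactly the first-moment bound needed for the upper part. For the denominator we write out the classical argument of Schwartz; see also Barron et al. (1999, Lemma 4).

The whole proof is in Section 2. Section 3 treats pseudoposteriors with power $0<\alpha<1$ under Kullback–Leibler support alone. Section 4 recovers the bracketing criterion and identifies the critical exponent.

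## 2 Strong posterior consistency

The following is the main theorem of Xing and Ranneby (2008).

**Theorem 1.** *Fix $\varepsilon>0$, and let $f_0$ be in the Kullback–Leibler support of $\Pi$. Let $\alpha>1$, $0<c_1<1-\frac1\alpha$ and $c_2,c_3,c_4>0$. Assume that the sets $\mathcal F_n\subset\mathbb F$ satisfy, for all large $n$,*

(i) $\displaystyle E\Big[\Big(\int_{A_\varepsilon\cap\mathcal F_n}R_n^\alpha\,d\Pi\Big)^{1/\alpha}\Big]\le c_2\,e^{nc_1\varepsilon^2}$;

(ii) $\Pi(A_\varepsilon\setminus\mathcal F_n)<c_4\,e^{-nc_3}$.

*Then $\Pi_n(A_\varepsilon)\to0$ almost surely.*

*Proof.* Put $\beta=1-\frac1\alpha$. Choose $\delta>0$ with $2\delta\le c_3$ and $6\delta\le(\beta-c_1)\varepsilon^2$, and let $t=e^{n(\varepsilon^2-4\delta)}$.

Every $x\ge0$ satisfies $x\le\sqrt x+x^\alpha$: the first term suffices if $x\le1$, and the second if $x\ge1$. Taking $x=R_n/t$ gives $R_n\le\sqrt{tR_n}+(t^{-\beta}R_n)^\alpha$. Using this on $A_\varepsilon\cap\mathcal F_n$, we get

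$$\int_{A_\varepsilon}R_n\,d\Pi\le U_n+V_n^\alpha+W_n,\tag{2}$$

where

$$U_n=\sqrt t\int_{A_\varepsilon}\sqrt{R_n}\,d\Pi,\qquad V_n=t^{-\beta}\Big(\int_{A_\varepsilon\cap\mathcal F_n}R_n^\alpha\,d\Pi\Big)^{1/\alpha},\qquad W_n=\int_{A_\varepsilon\setminus\mathcal F_n}R_n\,d\Pi.$$

By (1), (i) and (ii), for all $n$ from some $n_0$ on,

$$EU_n\le e^{-2n\delta},\qquad EV_n\le c_2\,e^{n(4\beta\delta-(\beta-c_1)\varepsilon^2)}\le c_2\,e^{-2n\delta},\qquad EW_n\le c_4\,e^{-2n\delta}.$$

So the series $\sum_{n\ge n_0}e^{n\delta}(U_n+V_n+W_n)$ has finite expectation, and its terms tend to zero almost surely. In particular $V_n^\alpha\le V_n$ eventually, and (2) gives

$$e^{n\delta}\int_{A_\varepsilon}R_n\,d\Pi\to0\quad\text{almost surely.}\tag{3}$$

For each $f\in N_\delta$, the strong law of large numbers gives $\frac1n\log R_n(f)\to-K(f_0,f)>-\delta$, and hence $e^{n\delta}R_n(f)\to\infty$, almost surely. By Fubini's theorem, almost every sample sequence has this property for $\Pi$-almost every $f\in N_\delta$. Since $\Pi(N_\delta)>0$, Fatou's lemma gives

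$$e^{n\delta}\int_{\mathbb F}R_n\,d\Pi\to\infty\quad\text{almost surely.}\tag{4}$$

Dividing (3) by (4) proves the theorem. □

## 3 Strong pseudoposterior consistency

For $0<\alpha<1$, the pseudoposterior of Walker and Hjort (2001) is

$$Q_n^\alpha(A)=\frac{\int_AR_n^\alpha\,d\Pi}{\int_{\mathbb F}R_n^\alpha\,d\Pi}.$$

Xing and Ranneby (2008, Theorem 2) proved its consistency by iterating Hölder's inequality. For completeness we derive this result by the scheme of Section 2. The comparison with the Hellinger distance used here is known; see Zhang (2006) and Bhattacharya et al. (2019) for such comparisons and for convergence rates.

**Theorem 2.** *If $0<\alpha<1$ and $f_0$ is in the Kullback–Leibler support of $\Pi$, then $Q_n^\alpha(A_\varepsilon)\to0$ almost surely for every $\varepsilon>0$.*

*Proof.* Put $r=\min(\alpha,1-\alpha)$ and $\delta=r\varepsilon^2/2$. For $f\in A_\varepsilon$, the function $\varphi(s)=\int_{\{ff_0>0\}}f^sf_0^{1-s}\,d\mu$ is convex on $[0,1]$. It is at most $1$ at both endpoints and at most $1-\varepsilon^2/2$ at $s=1/2$. Hence $\varphi(\alpha)\le1-r\varepsilon^2$, and

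$$ER_n(f)^\alpha=\varphi(\alpha)^n\le e^{-2n\delta}.$$

Thus $\sum_n e^{n\delta}\int_{A_\varepsilon}R_n^\alpha\,d\Pi$ has finite expectation, and its terms tend to zero almost surely. Since $e^{n\delta}R_n^\alpha\ge(e^{n\delta}R_n)^\alpha$, the argument for (4) shows that $e^{n\delta}\int_{\mathbb F}R_n^\alpha\,d\Pi\to\infty$ almost surely. The result follows by division. □

## 4 Applications

We first recall how condition (i) is verified, and then ask how far its exponent can be raised.

### 4.1 Upper bracketing metric entropy

Suppose that every $f\in\mathcal F_n$ lies below one of at most $e^{na}$ nonnegative functions $u_j$ with $\int u_j\,d\mu\le1+\eta$. For every $\alpha>1$, the left side of (i) is then at most

$$E\sum_jR_n(u_j)\le e^{na}(1+\eta)^n.$$

If $a+\log(1+\eta)<\varepsilon^2$, condition (i) holds with an admissible $c_1$ once $\alpha$ is large. Together with (ii) and Kullback–Leibler support, this gives $\Pi_n(A_\varepsilon)\to0$ almost surely. This is the route by which Xing and Ranneby (2008) recover the criterion of Barron et al. (1999).

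### 4.2 The critical exponent

Let $0<\varepsilon<\sqrt2$ and put $\kappa=-2\log(1-\varepsilon^2/2)$, so that $\kappa>\varepsilon^2$.

**Proposition 1.** *Theorem 1 remains true when the right side of* (i) *is replaced by $c_2e^{nc_1\kappa}$. For every $\alpha>1$, this strengthened statement becomes false if $c_1=1-\frac1\alpha$ is allowed.*

The example below is a variant of the counterexample in Barron et al. (1999).

*Proof.* By the equality in (1), $E\sqrt{R_n(f)}\le e^{-n\kappa/2}$ for $f\in A_\varepsilon$. The proof of Theorem 1 therefore applies with $\kappa$ in place of $\varepsilon^2$.

For the second assertion, take Lebesgue measure on $[0,1)$, $f_0=1$ and $p=e^{-\kappa}$. The prior will be $\Pi=(\Lambda+\Gamma)/2$, with $\Lambda$ and $\Gamma$ defined as follows.

Divide $[0,1)$ into $m$ equal half-open cells and regard each cell as a circle. Independently in each cell, choose a uniformly rotated half-open arc of length $p/m$. Let $S$ be the union of these arcs and $\Lambda_m$ the law of the density $f=p^{-1}1_S$. Each such $f$ satisfies

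$$H(f_0,f)^2=2-2\sqrt p=\varepsilon^2,\qquad ER_n(f)^\alpha=e^{n\kappa(\alpha-1)}.\tag{5}$$

Put $\Lambda=\sum_{m\ge1}\Lambda_m/(m(m+1))$. If $X_1,\dots,X_n$ lie in distinct cells, then $\int R_n\,d\Lambda_m=1$. The probability that some two of these observations are closer than $n^{-4}$ is at most $n^{-2}$. By the Borel–Cantelli lemma, almost surely for all large $n$,

$$\int R_n\,d\Lambda\ge\sum_{m\ge n^4}\frac1{m(m+1)}=n^{-4}.\tag{6}$$

Next, for $k\ge1$ put $v_k=\varepsilon/(2k)$, and let $g_k$ equal $1+v_k$ on $[0,\frac12)$ and $1-v_k$ on $[\frac12,1)$. Then

$$H(f_0,g_k)\le v_k<\varepsilon,\qquad K(f_0,g_k)=-\tfrac12\log(1-v_k^2)\to0,$$

$$\Big(\int\sqrt{g_k}\,d\mu\Big)^2=\frac{1+\sqrt{1-v_k^2}}2\le e^{-v_k^2/4}.$$

Let $\Gamma$ give mass $2^{-k}$ to $g_k$. Using $e^{-x}\le24x^{-4}$ for $x>0$, we find

$$E\Big[\Big(\int R_n\,d\Gamma\Big)^{1/2}\Big]\le\sum_{k\ge1}2^{-k/2}e^{-n\varepsilon^2/(32k^2)}=O(n^{-4}).$$

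Hence $\sum_n n^2(\int R_n\,d\Gamma)^{1/2}$ has finite expectation, and so $\int R_n\,d\Gamma=o(n^{-4})$ almost surely.

Since $\Lambda(A_\varepsilon)=1$ and $\Gamma(A_\varepsilon)=0$, comparison with (6) gives $\Pi_n(A_\varepsilon)\to1$ almost surely. Yet the atoms $g_k$ put $f_0$ in the Kullback–Leibler support of $\Pi$, and (ii) holds with $\mathcal F_n=\mathbb F$. By (5) and Jensen's inequality, the left side of (i) is at most $e^{n\kappa(1-1/\alpha)}$. □

As $\kappa/\varepsilon^2\to1$ when $\varepsilon\to0$, the bound $1-\frac1\alpha$ in Theorem 1 cannot be replaced by a larger number independent of $\varepsilon$.

## 5 Discussion

Both the original proof and ours interpolate between the powers $1/2$ and $\alpha$, and cutting a function at a level is a familiar way to interpolate. Its advantage here is that it produces a sum. Hölder's inequality produces a product of dependent random variables, which Xing and Ranneby separate by further moment inequalities. In (2), the expectations of $U_n$, $V_n$ and $W_n$ are read directly from (1) and the hypotheses, so one convergent series handles all three, including the part outside the sieve.

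The proof also explains the constant in the theorem. On $A_\varepsilon$, likelihood ratios below $e^{n\gamma}$ contribute nothing to the limiting posterior mass when $\gamma<\varepsilon^2$. On $A_\varepsilon\cap\mathcal F_n$, condition (i) does the same for ratios above $e^{n\gamma}$ when $(1-\frac1\alpha)\gamma>c_1\varepsilon^2$. A level meeting both requirements exists precisely when $c_1<1-\frac1\alpha$.
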